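# Split rank of 2-integer continuous knapsack polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to an additive constant, the worst-case number of rounds of split (mixed integer rounding) cuts needed to obtain the convex hull of the knapsack set $a_1y_1+a_2y_2\le D+s$, where $y_1,y_2\ge 0$ are integer and $s\ge0$ is continuous. Over positive integer data with $a_1,a_2\le A$, where $A\ge2$, this number lies between $\log_\varphi\log_2A-6$ and $\log_\varphi\log_2A+14$. Here $\varphi$ is the golden ratio. The same bounds hold for the integer single node flow set with two arcs. The upper bound extends to every rational mixed integer set with two integer variables that appear only in $a_1y_1+a_2y_2$ and in integer bounds. For coprime $a_1>a_2$ whose ratio has bounded partial quotients, the worst case over $D$ is $\log_2\log_2a_1+O(1)$.

*Keywords:* Mixed integer programming; Split rank; Continued fractions; Single node flow problem

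## 1. Introduction

Many cutting planes for mixed integer programs come from small sets whose convex hull is known. The model case has one integer and one continuous variable and yields the mixed integer rounding (MIR) inequalities, which are equivalent to split cuts [1,2]. In search of inequalities beyond this family, Agra and Constantino [3] described the convex hulls of

$$Y=\{(y,s)\in\mathbb Z_+^2\times\mathbb R_+ : a_1y_1+a_2y_2\le D+s\},$$

$$Z=\{(y,x,s)\in\mathbb Z^2\times\mathbb R^2\times\mathbb R_+ : x_1+x_2\le D+s,\ 0\le x_i\le a_iy_i,\ i=1,2\},$$

and of the restriction $Z_{s=0}$ of $Z$ to $s=0$, for positive integers $a_1,a_2<D$. They compute the facets from the continued fraction of $a_2/a_1$ using the algorithm of Hirschberg and Wong [4]. For the knapsack set, Rajan [5] obtained an equivalent description.

In this paper we ask how far these facets are from MIR inequalities. The usual measure is the *split rank*, the number of rounds of split cuts that lead from the linear relaxation to the convex hull. Fix one of the three sets, and let $r(A)$ be its largest split rank over all positive integers $a_1,a_2\le A$ and $D$. We prove that, for $A\ge2$,

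$$\log_\varphi\log_2A-6\ \le\ r(A)\ \le\ \log_\varphi\log_2A+14,\qquad \varphi=\tfrac{1+\sqrt5}{2}. \tag{1}$$

Thus no fixed number of rounds suffices, even for $Y$. On the other hand, the exact convex hull is reached after a number of rounds that is only logarithmic in the number of digits of the coefficients.

There are two reasons to study this question. The first is that repeated rounding is a standard way to derive inequalities from a single row, as in the two-step MIR inequalities of Dash and Günlük [6] and the $n$-step MIR inequalities of Kianfar and Fathi [7]. The set $Y$ is the smallest knapsack model on which the reach of repeated rounding can be tested. It is also a building block for continuous knapsack sets with two integer and many continuous variables, as shown by Dash, Günlük and Wolsey [8]. Our upper bound covers those sets too.

The second reason is that neighbouring models behave very differently. Pure integer sets in the plane have split rank at most two (see [9]). Cook, Kannan and Schrijver [2] give a set of infinite rank with two integer variables and one continuous variable. Dey and Louveaux [10] determine which facets of the two-row model have finite rank, and general finiteness criteria appear in [11,12]. Dey [13] proves a lower bound for mixing inequalities that grows with the number of rows. For pure integer polyhedra the rank can be linear in the input length already in dimension three [14], and it is always polynomial [15]. To our knowledge, no earlier work bounds the rank of $Y$ or $Z$ in terms of the coefficients, or shows that it is unbounded.

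In Section 2 we prove the upper bound for a class of sets containing $Y$. A facet is derived as follows:

(i) find a unimodular triangle of tight integer points and complete it to a parallelogram, whose fourth vertex, outside trivial cases, violates a bound on an integer variable;

(ii) expand the slope of that bound, in the basis given by the parallelogram, as a continued fraction;

(iii) apply splits along a sparse subsequence of the convergents, in reverse order.

Step (i) develops the observation in [3, Proposition 7] that the lifting coefficient of $s$ is attained at a point violating the pure integer inequality by one unit. In step (iii), if $N$ and $N'$ are consecutive denominators, one round leads from a denominator of size about $NN'$ down to $N$. This is the source of the golden ratio. In Section 3 we treat $Z$ and $Z_{s=0}$. In Section 4 we prove the lower bound in (1), and show that the base $\varphi$ becomes $2$ for coprime coefficients whose ratio has bounded partial quotients.

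## 2. An upper bound for 2-integer continuous sets

Let $P$ be a convex set of points $(y,x)\in\mathbb R^2\times\mathbb R^n$, where $y$ is the vector of integer variables. Let $P_I$ be the convex hull of the points of $P$ with $y\in\mathbb Z^2$. For an affine function $u(y)$ with integer coefficients and integer constant term, put

$$P^u=\operatorname{conv}\big((P\cap\{u\le0\})\cup(P\cap\{u\ge1\})\big).$$

The split closures are $P^{(0)}=P$ and $P^{(k+1)}=\bigcap_u (P^{(k)})^u$. The split rank of $P$ is the least $k$ with $P^{(k)}=P_I$. The rank of $Y$, $Z$ or $Z_{s=0}$ is that of the relaxation obtained by dropping integrality.

We use two known results. If $P$ is a rational polyhedron, so is $P_I$ [16]. A rational polyhedron in $\mathbb R^2$ with both variables integer has split rank at most two [9]. For continued fractions we refer to [17].

Throughout this section $a=(a_1,a_2)\in\mathbb Z^2$ and $A\ge\max\{2,|a_1|,|a_2|\}$. Scalar products are written by juxtaposition, as in $ay$.

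**Remark 1.** If an affine map that leaves $y$ unchanged sends $P$ into $R$, then it sends $P^u$ into $R^u$, and hence $P^{(k)}$ into $R^{(k)}$. Also, the closures are unaffected by an affine change of the coordinates $y$ that maps $\mathbb Z^2$ onto itself.

We use splits through the following form of the MIR inequality.

**Lemma 2.** *Let $R$ be a convex set of points $(y,z)\in\mathbb R^2\times\mathbb R$, let $\ell$ be affine and let $h\ge0$. If $z\le\ell(y)$ on $R$ and $z\le \ell(y)-h$ on $R\cap\{u=0\}$, then $z\le\ell(y)-h+hu(y)$ on $R^u\cap\{u\ge0\}$.*

**Proof.** The inequality holds at the points of $R$ with $u=0$ or $u\ge1$. A point of $R^u$ with $0<u<1$ lies on a segment in $R$ from $\{u\le0\}$ to $\{u\ge1\}$. This segment can be shortened so that its ends satisfy $u=0$ and $u=1$. □

The next proposition is the main step. Its integer variables are denoted by $\xi=(\xi_1,\xi_2)$.

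**Proposition 3.** *Let $\rho=(\rho_1,\rho_2)$ be a pair of coprime positive integers not exceeding $A$. Let*

$$\ell_0(\xi)=h_0(1-\xi_2)+\kappa_0\xi_1,\qquad \ell_1(\xi)=h_1(1-\xi_1)+\kappa_1\xi_2,\qquad h_0,h_1,\kappa_0,\kappa_1\ge0, \tag{2}$$

*and let $L_i=\ell_i-h_i$ be the linear part of $\ell_i$. Let $R$ be a convex set of points $(\xi,z)$ such that*

(a) *$z\le\min\{\ell_0(\xi),\ell_1(\xi)\}$ on $R$;*

(b) *$z\le\min\{L_0(\xi),L_1(\xi)\}$ on $R\cap\{\rho\xi\le0\}$.*

*Then, for some integer $T$ with $0\le T\le\log_\varphi\log_2A+2$, every point of $R^{(T+10)}$ with $\xi\ge0$ and $\xi_1\xi_2=0$ satisfies $z\le0$.*

**Proof.** Write $\rho_1/\rho_2=[b_0;b_1,\dots,b_m]$. Define $\pi^j=(c_j,d_j)$ by

$$\pi^{-2}=(0,1),\qquad \pi^{-1}=(1,0),\qquad \pi^j=b_j\pi^{j-1}+\pi^{j-2},$$

so that $\pi^m=\rho$. Put $v^j=(-1)^j(d_j,-c_j)$. Then $v^{-2}=(1,0)$, $v^{-1}=(0,1)$, $\pi^jv^j=0$ and $\pi^{j+1}v^j=1$. For $i<j$ the recurrence gives

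$$\pi^j=\Delta\pi^{i+1}+\Delta'\pi^i\quad\text{with }\Delta=\pi^jv^i\ge0\text{ and } \Delta'\ge0. \tag{3}$$

Here $\Delta\ge1$ if $i\ge-1$. Since also $\rho v^{-2}=\rho_1$, we have $\rho v^i>0$ for all $i<m$.

For $j\ge0$ let $N_j=\min\{c_j,d_j\}$. Then $N_1\ge1$ and $N_{j+1}\ge N_j+N_{j-1}$. Hence $N_j\ge F_j$, where $F_0=0,F_1=1,\dots$ are the Fibonacci numbers.

For $\gamma\in[0,1]$ let $\ell_\gamma=(1-\gamma)\ell_0+\gamma\ell_1$, and define $L_\gamma$ and $h_\gamma$ in the same way. Consider the statement

$$S(k,j,\gamma):\qquad z\le L_\gamma(\xi)\ \text{ on }\ R^{(k)}\cap\{\pi^j\xi=0\}.$$

By (b), $S(k,m,\gamma)$ always holds. Again by (b), for $j<m$ the statement needs to be checked only at $\xi=rv^j$ with $r>0$.

Suppose $S(k,j,\gamma)$ holds and $i<j$. Lemma 2, applied with $u=\pi^j\xi$, $\ell=\ell_\gamma$ and $h=h_\gamma$, gives

$$z\le r\big(L_\gamma(v^i)+h_\gamma\,\pi^jv^i\big)\quad\text{whenever } (rv^i,z)\in R^{(k+1)},\ r\ge0. \tag{4}$$

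We also note that

$$L_0(v^i)=(-1)^i(h_0c_i+\kappa_0d_i),\qquad L_1(v^i)=-(-1)^i(h_1d_i+\kappa_1c_i). \tag{5}$$

**Claim 1 (long step).** *Let $1\le i<j\le m$ and $\gamma'=\gamma-(-1)^iN_j/(N_iN_{i+1})$. If $\gamma,\gamma'\in[0,1]$, then $S(k,j,\gamma)$ implies $S(k+1,i,\gamma')$.*

Proof of Claim 1: By (5),
$$(-1)^i\big(L_0(v^i)-L_1(v^i)\big)\ge(h_0+h_1)N_i\ge h_\gamma N_i.$$
By (3), $\pi^jv^i\le N_j/N_{i+1}$. Hence $L_{\gamma'}(v^i)-L_\gamma(v^i)\ge h_\gamma\pi^jv^i$, and the claim follows from (4).

**Claim 2 (short step).** *Let $-1\le j\le m$ and suppose $S(k,j,\gamma)$ holds for some $\gamma\in[0,1]$. Then $z\le0$ at the points of $R^{(k+1)}$ with $\xi\in\mathbb R_+v^{j-1}$, and $S(k+1,j-1,\gamma')$ holds for some $\gamma'\in[0,1]$.*

Proof of Claim 2: By (5), $L_\gamma(v^j)$ is largest at $\gamma=0$ if $j$ is even, and at $\gamma=1$ if $j$ is odd. So we may assume that $\gamma$ has this value. Take $i=j-1$ in (4).

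If $j$ is even, the factor multiplying $r$ is $h_0(1-c_i)-\kappa_0d_i$, and $c_i\ge1$ because $i$ is odd. If $j$ is odd, the factor is $h_1(1-d_i)-\kappa_1c_i$, and $d_i\ge1$ because $i$ is even. In both cases $z\le0$. One of $L_0(v^i)$, $L_1(v^i)$ is non-negative, which gives the second assertion.

We now choose the long steps. If $m\le8$, set $T=0$ and $j_0=m$. Otherwise set $j_0=8$ and, as long as $j_t<m$, let $j_{t+1}$ be the largest $j\le m$ such that

$$N_j\le N_{j_t}N_{j_t+1}/2^{t+2}. \tag{6}$$

We show by induction that

$$N_{j_t}\ge2^{t+3+F_t},\qquad\text{and}\qquad N_{j_t+1}\ge2^{t+4+F_{t+1}}\ \text{ if } j_t<m. \tag{7}$$

For $t=0$ this follows from $N_8\ge21$ and $N_9\ge34$. Suppose (7) holds for $t$, and $j_t<m$. Then $j=j_t+1$ satisfies (6). So $j_{t+1}\ge j_t+1$, and the first inequality holds for $t+1$. If $j_{t+1}<m$, then $j=j_{t+1}+1$ violates (6), so $N_{j_{t+1}+1}>2^{t+5+F_{t+2}}$. This proves (7).

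The construction ends with $j_T=m$ for some $T\ge1$. By (7), $\varphi^{T-2}\le F_T\le\log_2N_m\le\log_2A$, which is the required bound on $T$.

Start from $S(0,m,1/2)$ and apply Claim 1 along $j_T,j_{T-1},\dots,j_0$. By (6), $\gamma$ moves by less than $\sum_{t\ge0}2^{-t-2}=1/2$ in total, so it stays in $[0,1]$. We obtain $S(T,j_0,\gamma)$ for some $\gamma$. As $0\le j_0\le8$, at most ten applications of Claim 2 give $z\le0$ on the half-lines generated by $v^{-1}$ and $v^{-2}$. □

Next we show how this situation arises. Let $f:\mathbb R\to\mathbb R$ be convex and piecewise linear, let $\ell$ be affine, and put

$$g(y)=\ell(y)-f(ay).$$

The function $g$ is concave. A *support* of $g$ is a function $\ell(y)-f_0(ay)$, where $f_0$ is affine and $f_0\le f$.

Suppose that $g$ vanishes at the vertices $p,o,q\in\mathbb Z^2$ of a unimodular triangle, that is, a triangle of area $1/2$. Label the vertices so that $ap\le ao\le aq$, and put $w=p+q-o$. We use the lattice coordinates $\xi$ given by

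$$y=w+\xi_1(q-w)+\xi_2(p-w).$$

In these coordinates $w,q,p,o$ are $(0,0),(1,0),(0,1),(1,1)$. Moreover $ay=aw+\alpha_1\xi_1-\alpha_2\xi_2$, where $\alpha_1=ao-ap$ and $\alpha_2=aq-ao$ are non-negative integers.

**Lemma 4.** (i) *If $g(w)\le0$, then $z\le0$ is valid for the split closure of $\{(y,z):z\le g(y)\}$.*

(ii) *If $g(w)>0$, then $\alpha_1,\alpha_2\ge1$. Furthermore, $g$ has supports $\ell_0,\ell_1$ of the form (2) and a support*

$$\ell_*(\xi)=h'(1-\xi_2)+h''(1-\xi_1),\qquad h'\ge0,\quad 0\le h''\le h_1,$$

*and every integer point with $g>0$ satisfies $\xi\le0$.*

**Proof.** Suppose $\alpha_1=0$. Then $g$ is affine in $\xi_1$ with a constant slope, which is zero because $g(p)=g(o)$. So $g$ is a concave function of $\xi_2$ vanishing at $0$ and $1$. Hence $g(w)=0$, and $z\le0$ holds on both sides of the split $u=\xi_2$. The case $\alpha_2=0$ is symmetric.

Now let $\alpha_1,\alpha_2\ge1$. The numbers $ao$ and $aw$ lie strictly between $ap$ and $aq$, and $ao+aw=ap+aq$. Therefore

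$$g(w)=g(w)+g(o)-g(p)-g(q)=f(ap)+f(aq)-f(ao)-f(aw)\ge0,$$

with equality only if $f$ is affine on $[ap,aq]$. In that case $g$ vanishes on the whole triangle, so $g\le0$ everywhere by concavity. This proves (i) and the first assertion of (ii).

Let $\ell_0,\ell_*,\ell_1$ be the supports given by subgradients $\beta_0\le\beta_*\le\beta_1$ of $f$ at $ap,ao,aq$. They vanish at $p,o,q$, respectively, so they can be written as stated. Their coefficients are

$$h_i=\ell_i(w),\qquad \kappa_i=\ell_i(o),\qquad h'=\ell_*(q),\qquad h''=\ell_*(p).$$

These are non-negative because every support is at least $g$. Comparing the coefficients of $\xi_1$ gives $h_1-h''=(\beta_1-\beta_*)\alpha_1\ge0$. Finally, at an integer point with $\xi_1\ge1$ or $\xi_2\ge1$, one of the three supports is non-positive. □

**Proposition 5.** *Suppose $g(w)>0$, and let $u(y)=\pm(y_i-w_i)$ be positive at $p$ and $q$. Let $R$ be a convex set that contains $(o,0)$ and on which $z\le g(y)$. Assume that every support $\ell'$ of $g$ satisfies*

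$$z\le\ell'(y)-\ell'(w)\quad\text{on } R\cap\{u\le0\}. \tag{8}$$

*Then $z\le0$ on $R^{(k)}$ for some $k\le\log_\varphi\log_2A+14$.*

**Proof.** We have $u=\rho\xi$ with $\rho=(u(q),u(p))$. These entries are coprime because the change of coordinates is unimodular. The vector $(\rho_2,-\rho_1)$ is a primitive direction of the line $u=0$, so in the coordinates $y$ it is a unit vector up to sign. Hence

$$\alpha_1\rho_2+\alpha_2\rho_1=|a_{3-i}|, \tag{9}$$

and $\rho_1,\rho_2\le A$. By Lemma 4 and (8), Proposition 3 applies. Thus $z\le0$ at the points of $R^{(T+10)}$ with $\xi$ on the boundary of the quadrant $\xi\ge0$.

The point $(o,0)$ belongs to every closure of $R$, and $o$ is interior to the quadrant. Joining a violating point to $(o,0)$ therefore shows two things. First, $z\le0$ at all points of $R^{(T+10)}$ with $\xi_1\xi_2=0$. Second, a linear inequality that is tight at $(o,0)$ and valid on the part $\xi\ge0$ of a closure is valid on that whole closure.

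On $R^{(T+10)}\cap\{\xi_2=0\}$ we have

$$z\le h''(1-\xi_1)=\ell_*(\xi)-h'.$$

For $\xi_1\le1$ this follows from $z\le0$. For $\xi_1\ge1$ it follows from $z\le\ell_1(\xi)$ and $h''\le h_1$. Lemma 2, applied with the split function $\xi_2$, now gives $z\le h''(1-\xi_1)$ on $R^{(T+11)}$.

Since $z\le0$ on $R^{(T+11)}\cap\{\xi_1=0\}$, a second application, with the split function $\xi_1$ and $h=h''$, gives $z\le0$ on $R^{(T+12)}$. □

**Theorem 6.** *Let $B\subseteq\mathbb R^2$ be a box whose bounds are integer or infinite, and let $b,b',C$ be rational. Then*

$$P=\{(y,x)\in B\times\mathbb R^n:(ay)\,b+Cx\le b'\}$$

*has split rank at most $\log_\varphi\log_2A+14$. In particular, this bound holds for $Y$.*

**Proof.** The projection of $P$ onto $y$ is $K=\{y\in B:ay\in J\}$, where $J$ is the closed interval of those $t$ for which $tb+Cx\le b'$ has a solution. By Remark 1 and the planar result, $y\in K_I$ on $P^{(2)}$. So we may assume $K_I\ne\emptyset$.

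Consider a rational valid inequality for $P_I$, written as $\mu x\ge$ an affine function of $y$. The function

$$f(t)=\min\{\mu x:tb+Cx\le b'\}$$

is finite at some point of $J$, hence on all of $J$. It is convex and piecewise linear, and we extend it to $\mathbb R$ with these properties. The map $s=\mu x$ sends $P$ into

$$E=\{(y,s):y\in K,\ s\ge f(ay)\},$$

and the given inequality, with $s$ in place of $\mu x$, is valid for $E_I$. By Remark 1 it suffices to bound the rank of $E$.

Again $y\in K_I$ on $E^{(2)}$. Suppose $\dim K_I\le1$. Every non-integer $y\in K_I$ lies between two consecutive integer points of $K_I$, and some split function takes the values $0$ and $1$ at these points. It follows that $E^{(3)}=E_I$.

Suppose $\dim K_I=2$. It remains to derive the facets $s\ge\ell(y)$ of $E_I$. For such a facet, $g(y)=\ell(y)-f(ay)$ is non-positive on $K\cap\mathbb Z^2$ and vanishes at three non-collinear points of this set. By concavity it vanishes at all integer points of their convex hull. Hence it vanishes at the vertices $p,o,q\in K$ of a unimodular triangle.

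Substituting $z=\ell(y)-s$ turns $E$ into $R=\{(y,z):y\in K,\ z\le g(y)\}$ and the facet into $z\le0$. If $g(w)\le0$, we apply Lemma 4(i). Otherwise $w\notin K$. As $aw\in[ap,aq]\subseteq J$, we have $w\notin B$. So one of the functions $u=\pm(y_i-w_i)$ is at least $1$ on $B$. Condition (8) is then vacuous, and Proposition 5 completes the proof. □

The bound does not depend on $n$, $b$, $b'$, $C$ or $B$. It covers all the sign patterns and variable bounds considered in [3, Section 3], as well as the sets of [8] with two integer variables. The proof also shows that a given facet of $\operatorname{conv}(Y)$ can be derived with a single disjunction in each round.

**Example 7.** The set $Y$ defined by $21y_1+76y_2\le1154+s$ has the facet $5y_1+18y_2\le274+s$ [3, Example 11]. Here

$$p=(44,3),\qquad o=(26,8),\qquad q=(55,0),\qquad w=(73,-5).$$

Thus $u=y_2+5$ and $\rho=(5,8)$, with $\xi_1=8y_1+29y_2-439$ and $\xi_2=275-5y_1-18y_2$. Since $5/8=[0;1,1,1,2]$, only short steps occur. The split functions $\pi^4\xi,\dots,\pi^0\xi$ are

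$$y_2+5,\quad y_1+4y_2-53,\quad 111-2y_1-7y_2,\quad 3y_1+11y_2-164,\quad 275-5y_1-18y_2.$$

As $\ell_0=1-\xi_2$, the last of these already gives the facet.

## 3. An upper bound for the flow set with two arcs

From now on $a_1,a_2,D$ are positive integers and $A\ge\max\{2,a_1,a_2\}$. Theorem 6 does not apply to $Z$, because $y_1$ and $y_2$ occur in separate constraints. In particular the fourth vertex $w$ may now be feasible, and this is where condition (8) is needed.

With $s_i=a_iy_i-x_i$, the linear relaxation of $Z$ becomes

$$P_Z=\{(y,s_1,s_2,s): s_1+s_2+s\ge ay-D,\ 0\le s_i\le a_iy_i,\ s\ge0\}.$$

Write $t^+=\max\{t,0\}$. For an affine function $\ell$ and $\lambda,\lambda'\ge0$, put

$$G(y)=\ell(y)-\lambda(ay-D)^+-\lambda'(a_1y_1-D)^+,$$

$$z=\ell(y)-\lambda(s_1+s_2+s)-\lambda'(s_1+s).$$

On $P_Z$ we have $y\ge0$ and $z\le G(y)$.

**Lemma 8.** *After exchanging the two arcs if necessary, every valid inequality for $Z$ is implied on $P_Z$ by an inequality $z\le0$ for which $G\le0$ on $\mathbb Z_+^2$.*

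**Proof.** Write the inequality as $\ell(y)\le\zeta_1s_1+\zeta_2s_2+\nu s$. Necessarily $\nu\ge0$.

If $\zeta_i<0$, replace $\zeta_is_i$ by $\zeta_ia_iy_i$ and absorb this term in $\ell$. Validity is kept, because raising $s_i$ to $a_iy_i$ preserves feasibility. If $\zeta_i>\nu$, replace $\zeta_i$ by $\nu$. Validity is kept, because the amount $s_i$ can be transferred to $s$. Both changes strengthen the inequality on $P_Z$.

So we may assume $0\le\zeta_2\le\zeta_1\le\nu$. With $\lambda=\zeta_2$ and $\lambda'=\zeta_1-\zeta_2$, the inequality follows from $z\le0$. For $y\in\mathbb Z_+^2$, the point given by $s=0$, $s_1=(a_1y_1-D)^+$ and $s_1+s_2=(ay-D)^+$ is feasible. Validity at this point means $G(y)\le0$. □

**Theorem 9.** *The sets $Z$ and $Z_{s=0}$ have split rank at most $\log_\varphi\log_2A+14$.*

**Proof.** Since $\operatorname{conv}(Z)\cap\{s=0\}=\operatorname{conv}(Z_{s=0})$, it suffices to treat $Z$. Put

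$$\bar\ell(y)=\ell(y)-\lambda(ay-D),\qquad \hat\ell(y)=\bar\ell(y)-\lambda'(a_1y_1-D),\qquad M=\lceil D/a_1\rceil.$$

The functions $\bar\ell$ and $\hat\ell$ have the same coefficient of $y_2$. The triples $(\ell,\lambda,\lambda')$ with $\lambda,\lambda'\ge0$ and $G\le0$ on $\mathbb Z_+^2$ form a pointed polyhedral cone in $\mathbb R^5$, defined by:

(a) $\lambda\ge0$ and $\lambda'\ge0$;

(b) the coefficients of $y_1$ and $y_2$ in $\hat\ell$ are non-positive;

(c) $\hat\ell(M,0)\le0$;

(d) $G(y)\le0$ for all integer $y$ with $0\le y_1\le M-1$ and $0\le y_2\le\lceil D/a_2\rceil$.

Since $z$ depends linearly on the triple, we may assume that the triple is rational and generates an extreme ray. Then four linearly independent constraints are tight. By Lemma 8 and Remark 1, it suffices to derive $z\le0$ for

$$R=\{(y,z):y\ge0,\ z\le G(y)\}$$

within the stated number of rounds.

*Case 1.* A constraint in (a) is tight. Then $\ell-G$ is a function of $ay$ alone or of $y_1$ alone. We apply Theorem 6 with the continuous variable $\ell(y)-z$, and with the vector $a$ or $(1,0)$, respectively.

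*Case 2.* A constraint in (b) is tight. If $\hat\ell$ does not depend on $y_1$, then $z\le\hat\ell(y)\le\hat\ell(M,0)\le0$ on $R$. If it does not depend on $y_2$, then $\min\{\bar\ell,\hat\ell\}$ is a function of $y_1$ that equals $G$ for large $y_2$. This function is therefore non-positive for $y_1\in\mathbb Z_+$. As it bounds $z$ on $R$, Theorem 6 applies with the vector $(1,0)$.

*Case 3.* No constraint in (a) or (b) is tight. Then three linearly independent constraints in (d) are tight. On $B=[0,M-1]\times\mathbb R_+$ the function $G$ equals

$$g(y)=\ell(y)-\lambda(ay-D)^+,$$

and $G\le g$ everywhere. The three tight points are not collinear. Otherwise $g$ would vanish on the segment they span, $(ay-D)^+$ would be affine there because $\lambda>0$, and the three constraints would be dependent.

As in Theorem 6, $g$ vanishes at the vertices $p,o,q\in B$ of a unimodular triangle. By Lemma 4(i) we may assume $g(w)>0$, so that $w\notin B$. If some $w_i$ is negative, Proposition 5 applies with $u=y_i-w_i$, since (8) is vacuous.

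Otherwise $w_1\ge M$ and $w_2\ge0$. Take $u=w_1-y_1$. It is positive at $p$ and $q$, so $u=\rho\xi$ with $\rho_1,\rho_2>0$.

We claim that $w_2=0$. If not, the point $w'=w-(0,1)$ satisfies $aw'\ge D$, and (b) gives

$$g(w')=\bar\ell(w')\ge\bar\ell(w)=g(w)>0.$$

By Lemma 4(ii), the coordinates $\xi$ of $w'$ are non-positive. They are not both zero, so $u(w')<0$. But $u(w')=0$, a contradiction.

Consequently every point of $R$ with $u\le0$ satisfies $y\ge w$. Let $\ell'$ be a support of $g$. Up to a constant it equals $\ell(y)-\beta\,ay$ with $0\le\beta\le\lambda$, so $\ell'-\hat\ell$ is non-decreasing in both variables. Since $\hat\ell(w)\le0$, on $R\cap\{u\le0\}$ we have

$$z\le\hat\ell(y)\le\hat\ell(y)-\hat\ell(w)\le\ell'(y)-\ell'(w).$$

This is (8), and Proposition 5 applies. □

## 4. Lower bounds and sharp estimates

Let $a_1>a_2\ge1$ be coprime. For real $N$ with $2\le N\le a_1$, define

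$$\theta(N)=\max\left\{\frac{a_1|av|}{|v_2|}:v\in\mathbb Z^2,\ 0<|av|<N\right\}.$$

Here $v_2\ne0$, because $av$ is not a multiple of $a_1$. As in [2], we bound the rank from below by exhibiting a point that survives each round.

**Proposition 10.** *Let $D=a_2(a_1-1)$. Suppose that the real numbers $2=n_1,n_2,\dots,n_r\le a_1$ satisfy*

$$n_{j+1}\ge2n_j\quad\text{and}\quad n_{j+1}\ge2^{j+2}\theta(n_j),\qquad 1\le j<r. \tag{10}$$

*Then each of $Y$, $Z$ and $Z_{s=0}$ has split rank at least $r$.*

**Proof.** We use the coordinates

$$t=(y_2+1)/a_1,\qquad e=ay-D,\qquad \sigma=2s-e,$$

so that $y_1=a_2(1-t)+e/a_1$ and $y_2=a_1t-1$. At a point of $Y$ we have $t>0$, $e\in\mathbb Z$ and $\sigma\ge|e|$. If $e=0$, then $a_1t$ and $a_2t$ are integers, so $t\ge1$. Hence

$$\sigma+t\ge1 \tag{11}$$

is valid for $Y$. Let

$$R=\{(y,s):y_2\ge0,\ (ay-D)^+\le s\le a_1y_1\}.$$

This set is contained in the relaxation of $Y$. The map $x=(a_1y_1-s,a_2y_2)$ sends it into the relaxation of $Z_{s=0}$, and hence into that of $Z$. Conversely, the map $(y,x,s)\mapsto(y,s+ay-x_1-x_2)$ sends $Z$ into $Y$, and the composition of the two maps is the identity on $R$. By Remark 1 it therefore suffices to find a point of $R^{(r-1)}$ that violates (11).

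The integer points $(y_1,y_2,s)=(0,a_1-1,0)$, $(a_2,0,a_2)$ and $(0,0,0)$ lie in $R$. In the coordinates $(t,e,\sigma)$ they are

$$O=(1,0,0),\qquad E^+=(1/a_1,a_2,a_2),\qquad E^-=(1/a_1,-D,D).$$

**Claim.** *Let $1\le j<r$, $\tau=1/n_{j+1}$, $\tau'=1/n_j$ and $\varepsilon=2^{-j-2}$. If $U=(\tau,0,\mu)\in R^{(k)}$ and $\mu+2\varepsilon\le1/2$, then $(\tau',0,\mu+2\varepsilon)\in R^{(k+1)}$.*

Proof of Claim: Fix a split function $u=\pi_1y_1+\pi_2y_2-\pi_0$, and let $H=(R^{(k)})^u$. The convex set $H$ contains $O$, $E^+$ and $E^-$.

The point of $[E^+,E^-]$ with $e=0$ has $\sigma\ge1$. Joining it to $O$ and using $\tau'\le1/2$, we find a point $(\tau',0,\sigma)\in H$ with $\sigma\ge1/2$. So it is enough to find a point $(\tau',0,\sigma)\in H$ with $\sigma\le\mu+2\varepsilon$.

In the new coordinates $u=nt+\pi_1e/a_1-i$, where $n=a_1\pi_2-a_2\pi_1$ and $i$ are integers. Replacing $u$ by $1-u$ if necessary, we assume $n\ge0$. Let $U'$ be the point of $[U,O]$ with $t=\tau'$. It lies in $R^{(k)}$ and has $\sigma\le\mu$. If $u(U')\notin(0,1)$, then $U'\in H$. Otherwise $i<n\tau'<i+1$, so $n\ge1$ and $i\ge0$.

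*Case 1.* $i\ge1$. Then $n\tau\le n\tau'/2<i$, so $u(U)<0$ and $U\in H$. Hence $U'\in H$.

*Case 2.* $i=0$. Then $0<n<n_j$. Taking $v=(\pi_2,-\pi_1)$ in the definition of $\theta$ and using (10), we obtain $\pi_1\neq0$ and

$$n\tau\le\frac{|\pi_1|}{a_1}\,\theta(n_j)\,\tau\le\frac{|\pi_1|}{a_1}\,\varepsilon. \tag{12}$$

Suppose $\pi_1<0$. Let $V$ be the point of $[U,E^+]$ with $e=\varepsilon$. It lies in $R^{(k)}$ and has $t\le\tau$ and $\sigma\le\mu+\varepsilon$. By (12), $u(V)\le0$, so $V\in H$.

The function $\sigma+e$ is at most $\mu+2\varepsilon$ at $V$ and vanishes at $E^-$. Hence the point of $[V,E^-]$ with $e=0$ has $\sigma\le\mu+2\varepsilon$, and it also has $t\le\tau$. Moving from this point towards $O$ until $t=\tau'$ gives the required point of $H$.

If $\pi_1>0$, exchange $E^+$ with $E^-$ and $e$ with $-e$. This proves the claim.

The point $(1/n_r,0,0)$ lies in $R$. Apply the claim for $j=r-1,\dots,1$. Since $\sum_{j=1}^{r-1}2^{-j-1}<1/2$, we obtain $(1/2,0,\mu)\in R^{(r-1)}$ with $\mu<1/2$. This point violates (11). □

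**Theorem 11.** *For each of $Y$, $Z$ and $Z_{s=0}$ and every $A\ge2$, the largest split rank $r(A)$ over positive integers $a_1,a_2\le A$ and $D$ satisfies*

$$\log_\varphi\log_2A-6\le r(A)\le\log_\varphi\log_2A+14.$$

**Proof.** The upper bound follows from Theorems 6 and 9. For the lower bound let $r=\lfloor\log_\varphi\log_2A\rfloor-5$. We construct an instance of rank at least $r$, and may assume $r\ge1$. Define

$$q_0=1,\qquad q_1=4,\qquad q_{j+1}=(2^{j+4}q_{j-1})\,q_j+q_{j-1}.$$

Then $q_0,\dots,q_r$ are the denominators of the convergents $p_j/q_j$ of a continued fraction $\omega=p_r/q_r$. Take the coprime pair $a_1=q_r$, $a_2=q_{r-1}$.

Since $q_{j+1}\le2^{j+5}q_{j-1}q_j$, the numbers $\eta_j=\log_2q_j+j+7$ satisfy $\eta_{j+1}\le\eta_j+\eta_{j-1}$, with $\eta_0=7$ and $\eta_1=10$. Hence $\log_2a_1\le7\varphi^r\le\varphi^{r+5}\le\log_2A$.

We verify (10) for $n_j=q_j/2$. Its first inequality is clear. Let $1\le j<r$, and let $v\in\mathbb Z^2$ be such that $N=|av|$ satisfies $0<N<q_j/2$. Modulo $a_1$ we have $a_2v_2\equiv\pm N$ and $p_ra_2\equiv\pm1$, so $v_2\equiv\pm p_rN$. Thus, for some integer $c$,

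$$\frac{|v_2|}{a_1N}=\left|\omega-\frac cN\right|.$$

The convergents satisfy

$$\frac1{2q_{j-1}q_j}\le\left|\omega-\frac{p_{j-1}}{q_{j-1}}\right|\le\frac1{q_{j-1}q_j}.$$

Either $c/N=p_{j-1}/q_{j-1}$, or these two fractions differ by at least $1/(Nq_{j-1})>2/(q_{j-1}q_j)$. In both cases $|\omega-c/N|\ge1/(2q_{j-1}q_j)$. Therefore

$$\theta(n_j)\le2q_{j-1}q_j\le n_{j+1}/2^{j+2},$$

and Proposition 10 applies. □

These instances have rapidly growing partial quotients. Our last result shows that large partial quotients are needed to approach the worst case.

**Theorem 12.** *Let $a_1>a_2\ge1$ be coprime, and suppose that all partial quotients of $a_1/a_2$, including its integer part, are at most $K$. Then for each of $Y$, $Z$ and $Z_{s=0}$ the largest split rank over positive integers $D$ is*

$$\log_2\log_2a_1+O(1),$$

*where the constant depends only on $K$. The same estimate holds for the single value $D=a_2(a_1-1)$.*

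**Proof.** Both $\omega=a_1/a_2$ and $\omega=a_2/a_1$ satisfy the standard estimate $|\omega-c/d|\ge1/((K+2)d^2)$ for every fraction $c/d\ne\omega$. Equivalently, for $i=1,2$,

$$|av|\,|v_i|\ge\frac{a_{3-i}}{K+2}\qquad\text{for all } v\in\mathbb Z^2\text{ with } av\ne0\text{ and } v_i\ne0. \tag{13}$$

For the lower bound, (13) gives $\theta(N)\le(K+2)N^2$. So (10) holds with $n_1=2$ and $n_{j+1}=2^{j+2}(K+2)n_j^2$, as long as these numbers do not exceed $a_1$. The quantity $2^{j+3}(K+2)n_j$ is squared at each step, so $n_r\le(32(K+2))^{2^{r-1}}$. By Proposition 10, the rank for $D=a_2(a_1-1)$ is at least

$$\log_2\log_2a_1-\log_2\log_2\big(32(K+2)\big).$$

For the upper bound we return to the proofs of Theorems 6 and 9. The cases that use the vector $(1,0)$ need at most $14$ rounds. So it suffices to bound $T$ when Proposition 5 is applied with the vector $a$.

Regard each $v^j$ of Proposition 3, for $0\le j\le m$, as a direction in the coordinates $y$, and put

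$$\delta_j=|av^j|=\alpha_1d_j+\alpha_2c_j>0.$$

By (9), $\delta_m=a_{3-i}$. For $j<m$, the $i$th coordinate of $v^j$ has absolute value $\Delta=\rho v^j>0$. Thus (3) and (13) give

$$\Delta\,\delta_{j+1}\le\delta_m\le(K+2)\,\Delta\,\delta_j.$$

Since $\delta_{j+1}\ge b_{j+1}\delta_j$, we obtain $b_{j+1}\le K+2$. Consequently $N_{j+1}\le(K+3)N_j$ for $j\ge1$.

If $t+1<T$, the index $j_{t+1}+1$ violates (6), and so

$$N_{j_{t+1}}\ge \frac{N_{j_t}^2}{2^{t+2}(K+3)}.$$

Hence the numbers $\eta_t=N_{j_t}/(2^{t+3}(K+3))$ satisfy $\eta_{t+1}\ge\eta_t^2$ for $t+1<T$. By (7), $\eta_t\ge2$ from an index $t_0$ on, where $t_0$ depends only on $K$. As $\eta_t\le a_1$ for all $t$, we conclude that $T\le\log_2\log_2a_1+t_0+1$. □

In particular, consecutive Fibonacci numbers give a simple family of unbounded rank. They are the worst case for the Euclidean algorithm, but asymptotically they need only a fraction $\log_2\varphi\approx0.69$ of the rounds required by the instances of Theorem 11.
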